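# On star consistency of Bayesian variable selection under alternative models and arbitrary full-rank designs

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the normal linear model with $k$ potential regressors and $n$ observations, where $k/n\to\kappa\in(0,1)$ and the signal-to-noise ratio $\delta>0$ is fixed. Assuming that the direction of the mean vector is uniformly distributed within the true model, we prove that the proportion of active regressors can be estimated with exponentially small error probability. This holds for every nonnull model and every design of full rank, however collinear. We then use the hierarchical uniform prior over models, and draw the true model uniformly among those of its dimension. The posterior for the intrinsic priors learns the proportion for all designs and all dimensions if and only if $\delta\ge1$. The hyper-$g/n$ prior has this property for every $\delta>0$, and the Zellner–Siow prior has it for no $\delta$. The main tool is a regularity lemma for the subspaces spanned by the subsets of an arbitrary basis.

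**Key words:** collinearity, hierarchical uniform prior, inconsistency region, intrinsic priors, mixtures of $g$-priors, star consistency, variable selection.

## 1 Introduction

When the number of regressors is proportional to the sample size, a fixed amount of signal may be shared by so many of them that each one contributes little. A fully Bayes prior over models is meant to adapt by learning what proportion of the regressors is active (Scott and Berger, 2010). We ask whether it does learn this proportion.

Moreno, Girón, Casella, Martínez, Vázquez-Polo and Martel (hereafter MGC) introduced the relevant notion, star consistency, for data from the null model. For $k=O(n)$ they stated consistency in the entire class of models under the null. Under an alternative whose dimension is proportional to $n$ their results are pairwise, as are those of Moreno et al. (2010): each Bayes factor has an inconsistency region, and the region is smaller for the intrinsic priors than for the Zellner–Siow mixture of $g$-priors. Moreno et al. (2015) treat the entire class when the true model is fixed. Johnson and Rossell (2012) and Rossell (2022) obtain concentration on the true model when each active regressor is detectable. These results do not describe the posterior when the true dimension is proportional to $n$ and the total signal is bounded.

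The proportion of nonnull effects has been studied for sequence models (Jin and Cai, 2007), and sparsity has been tested for Gaussian random designs (Carpentier and Verzelen, 2021). For fixed designs, the closest results come from empirical Bayes estimation of the distribution of independent coefficients. Mukherjee et al. (2023) assume a well-conditioned design, and Fan et al. (2023) assume that enough columns can be approximately orthogonalized against the others; see also Lee and Deb (2026) and Fan et al. (2026). This literature covers more general coefficient distributions than ours, and part of it allows $k>n$, but it needs conditions on the design.

We shall show that, for $k/n\to\kappa<1$ and coefficients with the spherical symmetry of the $g$-priors, full rank is the only condition needed to learn the proportion. We also determine exactly the signal-to-noise ratios at which three fully Bayes procedures learn it for all designs and all dimensions, when the true model is drawn uniformly among those of its dimension.

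## 2 Background

Put $N=n-1$. We remove the intercept by centering, and regard the response $y$ and the regressors $x_1,\dots,x_k$ as vectors in $\mathbb R^N$. A *design* is any linearly independent family $x_1,\dots,x_k$. Throughout, $k/n\to\kappa\in(0,1)$.

For $S\subset\{1,\dots,k\}$, let $L_S$ be the span of $\{x_i:i\in S\}$ and $H_S$ the orthogonal projection onto it. We write $H$ for the projection of the full model. The model $M_S$ states that
$$y=\sigma(\mu+z),\qquad \mu\in L_S,\qquad z\sim N(0,I),$$
with $\sigma$ unknown. The class of all models is $\mathfrak M$, and $\mathfrak M_j$ is the subclass with $j$ regressors. The signal-to-noise ratio, or pseudo-distance to the null model, is $\delta=|\mu|^2/n$. It corresponds to a population coefficient of determination $\delta/(1+\delta)$. (Moreno et al., 2015, include a factor $1/2$ in $\delta$.) Our procedures are scale invariant, so we take $\sigma=1$ when computing probabilities.

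We use three sampling distributions.

* $P_{T,\delta}$ is the law of $y$ when $\mu$ is uniform on the sphere of radius $\sqrt{n\delta}$ in $L_T$, for $T\ne\emptyset$.
* $P_{t,\delta}$ is the average of $P_{T,\delta}$ over all $T$ with $|T|=t$.
* $Q_{T,g}=N(0,I+gH_T)$ is the law of $y$ when the coefficients follow the $g$-prior.

Given $T$ and $\delta$, every mixture of $g$-priors makes $\mu$ uniform on the sphere. Thus $P_{T,\delta}$ favors no particular mixture.

Let $\mathscr B_S=|(I-H_S)y|^2/|y|^2$ and $j=|S|$. The Bayes factors of $M_S$ against the null model that we study have the form
$$B_{S0}=\int_0^\infty\frac{(1+g)^{(N-j)/2}}{(1+g\mathscr B_S)^{N/2}}\,\nu_j(dg),\tag{1}$$
where $\nu_j$ is a probability distribution. There are three cases of special interest.

* For the Zellner–Siow Bayes factor $B^{Mix}$, $g$ is distributed as $n/\chi^2_1$.
* For the intrinsic Bayes factor $B^{IP}$, $g=n/\{(j+2)\sin^2\varphi\}$ with $\varphi$ uniform on $(0,\pi/2)$. This substitution turns (1) into formula (3) of MGC.
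* For the hyper-$g/n$ Bayes factor $B^{Hg}$ (Liang et al., 2008), $g$ has density $(2n)^{-1}(1+g/n)^{-3/2}$.

For a prior $\pi$ over models, $\Pr(M_S\mid y)\propto\pi(M_S)B_{S0}$. The hierarchical uniform prior is
$$\pi^{HU}(M_S)=\frac1{k+1}\binom k{|S|}^{-1}.$$

The integrand in (1) is the density of $\omega=y/|y|$ under $Q_{S,g}$, relative to the uniform law on the sphere. Hence the posterior model probabilities are those of a proper Bayesian experiment in which $S\sim\pi$, $g\sim\nu_{|S|}$, and only $\omega$ is observed.

## 3 Star consistency in the class $\mathfrak M$ when $k=O(n)$

Suppose that the true dimension $t$ is proportional to $n$, so that $g=n\delta/t$ is bounded. Adding a regressor to $T$ changes $Q_{T,g}$ by the Kullback–Leibler divergence $\{g-\log(1+g)\}/2$, whatever the design. Neighboring models therefore cannot be separated, and the proportion of active regressors is the natural target.

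Following MGC, let $X_k=|S|/k$, where $S$ has the posterior distribution. We extend their definition to alternative models.

**Definition 1.** A Bayesian procedure is *star consistent* under a sequence of sampling distributions with $t=t_n$ active regressors if, for every $\varepsilon>0$,
$$\Pr[\,|X_k-t/k|>\varepsilon\mid y\,]\to0\quad\text{in probability}.$$

It is not evident that the data contain the required information. If $L_T$ were a uniformly random subspace of the column space, the law of $y$ would depend on $\delta$ but not on $t$. The first theorem implies that the subsets of a basis can never imitate this situation.

**Theorem 1.** *Let $k/n\to\kappa\in(0,1)$ and $0<\delta_-\le\delta_+<\infty$.*

*(i) For each $\varepsilon>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every design admits a scale-invariant statistic $\hat\rho$ with*
$$P_{T,\delta}\big(\,\big|\hat\rho-|T|/k\big|>\varepsilon\big)\le e^{-cn}\qquad\text{for all }T\neq\emptyset,\ \delta\in[\delta_-,\delta_+].$$

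*(ii) For every sequence of designs there are priors on $(T,\delta)$, depending on the design, with the following property. The procedure that takes $\mu$ uniform on its sphere given $(T,\delta)$, and uses the prior $d\sigma/\sigma$, is star consistent under $P_{T_n,\delta_n}$ for all sequences $T_n\ne\emptyset$ and $\delta_n\in[\delta_-,\delta_+]$.*

The next theorem concerns the Bayes factors (1). Its only quantitative requirement is that the prior does not exponentially discount the true dimension and signal.

**Theorem 2.** *Let $k/n\to\kappa\in(0,1)$, $\delta>0$ and $1\le t=t_n\le k$. Suppose that $\pi$ is constant on $\mathfrak M_t$ and that, for every $\eta>0$,*
$$\pi(\mathfrak M_t)\ \nu_t\{g:|gt/n-\delta|<\eta\}\ge e^{-o(n)}.\tag{2}$$
*Then for each $\varepsilon>0$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$ and every design,*
$$P_{t,\delta}\Big(\Pr[\,|X_k-t/k|>\varepsilon\mid y\,]>e^{-cn}\Big)\le e^{-cn}.$$

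These bounds can also be read at fixed parameter values. By Markov's inequality, Theorem 2 holds with probability at least $1-e^{-cn/2}$ over the errors alone, for all pairs $(T,\mu)$ outside a fraction $e^{-cn/2}$. Some exceptional directions are unavoidable, since a vector of $L_T$ may be arbitrarily close to the span of a much smaller subset. In Theorem 1 there are no exceptional models.

Condition (2) turns out to be decisive for the three Bayes factors.

**Theorem 3.** *Let $k/n\to\kappa\in(0,1)$ and $\delta>0$, and use the prior $\pi^{HU}$.*

*(i) Consider $B^{Hg}$ with any $\delta$, or $B^{IP}$ with $\delta\ge1$. The procedure is star consistent under $P_{t,\delta}$ for every sequence of designs and every sequence of dimensions $1\le t\le k$.*

*(ii) Consider $B^{Mix}$ with any $\delta$, or $B^{IP}$ with $\delta<1$. There is $\rho_0=\rho_0(\kappa,\delta)>0$ such that, if the regressors are orthogonal and $t/k\to\rho\in(0,\rho_0)$, then for some $\varepsilon>0$*
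$$\Pr[\,|X_k-\rho|\le\varepsilon\mid y\,]\to0\quad\text{in }P_{t,\delta}\text{-probability}.$$

Thus the intrinsic procedure has a guarantee valid for all designs and dimensions exactly when the regressors explain at least half of the variance.

## 4 Proofs

Under $Q_{T,g}$ the usual $F$ statistic estimates the product $g|T|$, so it remains to estimate $g$. The number $1+g$ is the largest variance of $y$ in any direction, and it is attained on the unknown space $L_T$. To see it in the data we need many directions close to $L_T$. They must be spread out enough for a law of large numbers, and come from a list short enough for a union bound. Section 4.1 constructs such directions for every design.

We write $\preceq$ for the order of symmetric matrices, $\|\cdot\|_F$ for the Frobenius norm, and $h$ for the binary entropy. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for $n\ge n_0$, uniformly over all designs and over the stated range of parameters.

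### 4.1 Subspaces spanned by subsets of a basis

The first lemma rescales the regressors to have equal ridge leverage scores (Alaoui and Mahoney, 2015) and then whitens them. This is a ridge version of the transformation of Barthe (1998) and Forster (2002). What we need in addition is inequality (3), which compares the transformed vectors with the original subspaces.

**Lemma 1.** *For every design, $p\in(0,1]^k$ and $\ell\in(0,1)$, there are vectors $w_1,\dots,w_k$ with $|w_i|^2=\ell$ and $\sum_ip_iw_iw_i'\preceq I$ such that, for every $T$,*
$$\sum_{i\in T}|(I-H_T)w_i|^2\le2\,\Big\|\sum_{i=1}^k(1_T(i)-p_i)\,w_iw_i'\Big\|_F^2.\tag{3}$$

*Proof.* Consider the function
$$u\mapsto\log\det\Big(I+\sum_ip_ie^{u_i}x_ix_i'\Big)-\ell\sum_ip_iu_i,\qquad u\in\mathbb R^k.$$
The determinant equals $\sum_Sd_S\prod_{i\in S}p_ie^{u_i}$, where $d_S>0$ is the Gram determinant of the regressors in $S$. It is therefore at least a positive constant times $\exp(\sum_iu_i^+)$. Since $0<\ell p_i<1$, the function tends to infinity with $|u|$ and has a minimizer. At that point put
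$$R=\Big(I+\sum_ip_ie^{u_i}x_ix_i'\Big)^{-1},\qquad w_i=e^{u_i/2}R^{1/2}x_i.$$
The vanishing of the gradient gives $|w_i|^2=\ell$. Also $\sum_ip_iw_iw_i'=I-R\preceq I$.

Fix $T$. Let $E$ be the matrix on the right of (3), and let $\Pi$ be the orthogonal projection onto the span of $\{w_i:i\in T\}$. Then
$$K:=\sum_{i\in T}w_iw_i'=I-R+E,\qquad K(I-\Pi)=0.$$
If $v$ is orthogonal to these $w_i$, then $R^{1/2}v$ is orthogonal to $L_T$. Hence $H_TR^{1/2}(I-\Pi)=0$. Using $(I-R^{1/2})^2\preceq(I-R)^2$, we obtain
$$\|H_T(I-\Pi)\|_F=\|H_T(I-R^{1/2})(I-\Pi)\|_F\le\|(I-R)(I-\Pi)\|_F=\|E(I-\Pi)\|_F\le\|E\|_F.$$

The projections $H_T$ and $\Pi$ have equal rank. Thus $C=\Pi(I-H_T)\Pi$ satisfies $\operatorname{tr}C=\|H_T(I-\Pi)\|_F^2\le\|E\|_F^2$. Since $0\preceq C\preceq I$, we also have $\|C\|_F^2\le\operatorname{tr}C\le\|E\|_F^2$. The left side of (3) is
$$\operatorname{tr}(CK)\le\operatorname{tr}C+\operatorname{tr}(CE)\le2\|E\|_F^2.\qquad\square$$

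A short list of weight vectors $p$ suffices for all $2^k$ models. The proof uses an energy increment argument of the kind in Frieze and Kannan (1999), with an increasing value of $\ell$ at each step.

**Lemma 2.** *Let $\alpha\in(0,1)$ and $\zeta>0$. There are numbers $0<\ell_1<\dots<\ell_{m_*}<1$, depending only on $\alpha$ and $\zeta$, with the following property. For every design there are finite collections $\mathcal V_1,\dots,\mathcal V_{m_*}$ of $k$-tuples $v=(v_1,\dots,v_k)$ of unit vectors such that:*

*(i) $\log|\mathcal V_m|\le\zeta\ell_mk$;*

*(ii) every $v\in\mathcal V_m$ satisfies $\sum_iv_iv_i'\preceq(\alpha\ell_m)^{-1}I$;*

*(iii) for every $T$, some $v\in\bigcup_m\mathcal V_m$ satisfies $\sum_{i\in T}|(I-H_T)v_i|^2\le12\alpha k$.*

*Proof.* For $p\in[\alpha,1]^k$ and $\ell\in(0,1)$, fix vectors $w_i$ as in Lemma 1 and put $v_i(p,\ell)=w_i/\sqrt\ell$. Since $\sum_iw_iw_i'\preceq\alpha^{-1}I$, this tuple satisfies the bound in (ii).

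Define $G_{ij}=(\alpha/\ell)(w_i'w_j)^2$. The matrix $G$ is positive semidefinite, has nonnegative entries, and has row sums at most one. Therefore $0\preceq G\preceq I$. Let $U=U(p,\ell)\subset\mathbb R^k$ be spanned by its eigenvectors with eigenvalue greater than $\alpha^2$. As $\operatorname{tr}G=\alpha\ell k$, we have $\dim U\le\ell k/\alpha$.

Given $T$, let $f_i=1$ on $T$ and $f_i=\alpha$ elsewhere. Put $r=f-p$, so that $|r|^2\le k$, and let $r_U$ be the projection of $r$ onto $U$. The matrix in (3) is
$$E=\sum_ir_iw_iw_i'-\alpha\sum_{i\notin T}w_iw_i'.$$
The first term has squared Frobenius norm $(\ell/\alpha)\,r'Gr\le(\ell/\alpha)(|r_U|^2+\alpha^2k)$. The subtracted term lies between $0$ and $I$ and has trace at most $\alpha\ell k$, so its squared Frobenius norm is at most $\alpha\ell k$. Lemma 1 gives
$$\sum_{i\in T}|(I-H_T)v_i(p,\ell)|^2\le\frac4\alpha|r_U|^2+8\alpha k.$$
The inequality in (iii) follows if $|r_U|^2\le\alpha^2k$.

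Otherwise we improve $p$. Fix, independently of $T$, an $(\alpha\sqrt k/2)$-net of the ball of radius $\sqrt k$ in $U$, with at most $(5/\alpha)^{\ell k/\alpha}$ points. The *successors* of $p$ at level $\ell$ are the Euclidean projections onto $[\alpha,1]^k$ of the points $p+q$, with $q$ in the net. Suppose that $|r_U|^2>\alpha^2k$, and take $q$ nearest to $r_U$. Since $f\in[\alpha,1]^k$, the corresponding successor $p^+$ satisfies
$$|f-p^+|^2\le|r-q|^2=|r|^2-|r_U|^2+|r_U-q|^2\le|f-p|^2-\tfrac34\alpha^2k.\tag{4}$$

Take $m_*=\lceil2/\alpha^2\rceil$ and $\ell_m=\gamma^{m_*-m}/2$, where $0<\gamma\le1/2$ and $2\gamma\alpha^{-1}\log(5/\alpha)\le\zeta$. Let $\mathcal P_1=\{(1,\dots,1)\}$, and let $\mathcal P_{m+1}$ consist of the successors at level $\ell_m$ of the elements of $\mathcal P_m$. Put $\mathcal V_m=\{v(p,\ell_m):p\in\mathcal P_m\}$. Then
$$\log|\mathcal V_m|\le\frac k\alpha\log(5/\alpha)\sum_{j<m}\ell_j\le\zeta\ell_mk.$$
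If (iii) failed for some $T$, we could apply (4) $m_*$ times. This would reduce $|f-p|^2$ by more than $k$, which is impossible. $\square$

### 4.2 Estimating the proportion of active regressors

Put
$$\hat\sigma^2=\frac{|(I-H)y|^2}{N-k},\qquad\hat\delta=\frac1n\Big(\frac{|Hy|^2}{\hat\sigma^2}-k\Big).$$
For each fixed $\eta>0$, we have $|\chi_j^2-j|\le\eta n$ w.o.p., uniformly in $j\le n$. In particular, since $\kappa<1$, $\hat\sigma$ is w.o.p. within any fixed distance of one.

**Lemma 3.** *Let $\rho_1\in(0,1)$, $b_+>1$ and $\eta\in(0,1/4)$. Every design admits a scale-invariant statistic $\hat g$ such that $|\hat g-g|\le2\eta$ w.o.p. under $Q_{T,g}$, uniformly in $|T|\ge\rho_1k$ and $0\le g\le b_+-1$.*

*Proof.* Let $\psi(u)=\min\{1,(|u|-\tau)^+\}$ and $\Psi(b)=\mathbb E\,\psi(\sqrt bZ)$, with $Z$ standard normal. The function $\Psi$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$, and
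$$P(\sqrt b|Z|>\tau+1)\le\Psi(b)\le P(\sqrt b|Z|>\tau).$$
By the normal tail estimates, we can fix $\tau$ so large that
$$\Psi(b+\eta)\ge(4/\rho_1)\Psi(b)\qquad\text{for }1/2\le b\le b_+.\tag{5}$$
Apply Lemma 2 with $\alpha=\rho_1\eta/(24b_+)$ and $\zeta=\alpha\Delta^2/(4b_+)$, where $\Delta=\Psi(1/2)/2$. Define
$$F_v(y)=\frac1k\sum_{i=1}^k\psi(v_i'y),\qquad F(y)=\max_{m}\max_{v\in\mathcal V_m}F_v(y).$$

For $v\in\mathcal V_m$, Lemma 2(ii) shows that $F_v$ is Lipschitz with constant $(\alpha\ell_mk)^{-1/2}$. The covariance of $y$ is at most $b_+I$, so Gaussian concentration gives
$$Q_{T,g}(|F_v-\mathbb EF_v|>\Delta)\le2e^{-2\zeta\ell_mk}.$$
By Lemma 2(i), all the $F_v$ are within $\Delta$ of their means, except on an event of probability at most $2m_*e^{-\zeta\ell_1k}$. Moreover, since $|y|^2\le2b_+n$ w.o.p.,
$$|F(y/\hat\sigma)-F(y)|\le(\alpha\ell_1k)^{-1/2}\,|y|\,|\hat\sigma^{-1}-1|\le\Delta\quad\text{w.o.p.}$$

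Write $b=1+g$. The variance of $v_i'y$ is $b-g|(I-H_T)v_i|^2$, so $\mathbb EF_v\le\Psi(b)$ for every tuple. For the tuple in Lemma 2(iii), at most $12\alpha kb_+/\eta=\rho_1k/2$ indices of $T$ have $|(I-H_T)v_i|^2>\eta/b_+$. Hence at least $\rho_1k/2$ indices have variance at least $b-\eta$. For this tuple, (5) gives
$$\mathbb EF_v\ge(\rho_1/2)\Psi(b-\eta)\ge2\Psi(b-2\eta).$$
Consequently, w.o.p.,
$$\Psi(b-2\eta)\le2\Psi(b-2\eta)-2\Delta\le F(y/\hat\sigma)\le\Psi(b)+2\Delta\le\Psi(b+\eta).$$
Take $\hat g=\Psi^{-1}(F(y/\hat\sigma))-1$, and $\hat g=0$ where this is undefined. $\square$

To control a posterior distribution we need a bound valid for all models and all $g$. Let
$$A=\{\delta_-/2\le\hat\delta\le2\delta_+\}.$$

**Lemma 4.** *For each $\varepsilon\in(0,1/2)$ there are $c>0$ and $n_0$ such that, for $n\ge n_0$, every design admits a scale-invariant statistic $\hat\rho\in[0,1]$ with*
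$$Q_{T,g}\big(A\cap\{\,\big|\hat\rho-|T|/k\big|>\varepsilon\}\big)\le e^{-cn}\qquad\text{for all }T\text{ and all }g\ge0.$$

*Proof.* Write $t=|T|$. Under $Q_{T,g}$,
$$|H_Ty|^2\sim(1+g)\chi^2_t,\qquad|(H-H_T)y|^2\sim\chi^2_{k-t}.$$
For fixed $r>0$ put $g_+(r)=3\delta_+/(\kappa r)$. Chi-square concentration gives two facts.

(a) If $t\ge rk$ and $g>g_+(r)$, then $A$ fails w.o.p.

(b) If $g\le g_+(r)$, then $|\hat\delta-gt/n|\le\eta$ w.o.p., for any fixed $\eta>0$.

For $\rho_1\in(0,\varepsilon)$ define $W=\max_{|S|\le\rho_1k}|H_Sy|^2/(n\hat\sigma^2)$. There are at most $e^{kh(\rho_1)}$ sets in the maximum. Each $|H_Sy|^2$ is stochastically at most $(1+g)\chi^2_{|S|}$, and $P(\chi_j^2>u)\le2^{j/2}e^{-u/4}$. We can therefore fix $\rho_1$ so small that the following also holds.

(c) If $g\le g_+(\varepsilon)$, then $W<\delta_-/4$ w.o.p.

Take $\hat g$ from Lemma 3, with $b_+=1+g_+(\rho_1)$ and a small $\eta$. Set $\hat\rho=0$ if $W\ge\delta_-/4$ or $\hat g\le0$. Otherwise let $\hat\rho$ be $n\hat\delta/(k\hat g)$, truncated to $[0,1]$.

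Suppose first that $t\le\rho_1k$. Whatever $g$ is, $|(H-H_T)y|^2/\hat\sigma^2\le k+n\delta_-/4$ w.o.p. On $A$ we have $|Hy|^2/\hat\sigma^2\ge k+n\delta_-/2$. Subtracting gives $W\ge\delta_-/4$, so $\hat\rho=0$ and the error is less than $\varepsilon$.

Suppose next that $t>\rho_1k$. By (a) we may assume that $g\le g_+(\rho_1)$, and that $g\le g_+(\varepsilon)$ if $t>\varepsilon k$. The event $W\ge\delta_-/4$ causes an error of at most $\varepsilon$ when $t\le\varepsilon k$, and is exponentially unlikely by (c) when $t>\varepsilon k$. On $A\cap\{W<\delta_-/4\}$, apart from an exponentially unlikely event, (b) and Lemma 3 give $\hat g\ge\delta_-/2-3\eta$ and
$$\Big|\frac{n\hat\delta}{k\hat g}-\frac tk\Big|\le\frac{3\eta n}{k(\delta_-/2-3\eta)}.$$
This is less than $\varepsilon$ if $\eta$ is small enough. $\square$

The last lemma passes from normal coefficients to a fixed value of $\delta$.

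**Lemma 5.** *For $\eta>0$ there is $C=C(\eta,\delta_+)$ such that, if $t=|T|\ge1$, $\delta\le\delta_+$ and $|gt/n-\delta|\le\eta$, then every event $D$ satisfies*
$$P_{T,\delta}(D)^2\le Ce^{4\eta n}\,Q_{T,g}(D).$$

*Proof.* Write $P_\mu=N(\mu,I)$. The Cauchy–Schwarz inequality gives $P_\mu(D)^2\le e^{|\mu-\tilde\mu|^2}P_{\tilde\mu}(D)$. Take $\mu$ and $\tilde\mu$ in the same direction and average over that direction. By Jensen's inequality,
$$P_{T,\delta}(D)^2\le\exp\{n(\delta^{1/2}-\tilde\delta^{1/2})^2\}\,P_{T,\tilde\delta}(D).$$
Now $Q_{T,g}$ is the mixture of the $P_{T,\tilde\delta}$ with $\tilde\delta=(gt/n)(\chi_t^2/t)$. The probability that $\chi^2_t/t$ lies in a fixed neighborhood of one is positive for each $t$ and tends to one, so it is bounded below. Since $|(gt/n)^{1/2}-\delta^{1/2}|\le\eta^{1/2}$, the event $|\tilde\delta^{1/2}-\delta^{1/2}|\le2\eta^{1/2}$ has probability at least $1/C$. Integrate over this event. $\square$

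### 4.3 Proofs of Theorems 1 and 2

We may assume $\varepsilon<1/2$.

*Proof of Theorem 1.* (i) Under $P_{T,\delta}$ we have $|Hy|^2=n\delta+2\mu'z+|Hz|^2$, so $A$ holds w.o.p. Apply Lemma 5 to the event in Lemma 4, with $g=n\delta/|T|$ and $\eta=c/8$.

(ii) We choose a least favorable prior for a proper scoring rule, as in Grünwald and Dawid (2004). Let $\Theta$ be the compact set of pairs $\vartheta=(T,\delta)$ with $T\ne\emptyset$ and $\delta\in[\delta_-,\delta_+]$. Under $d\sigma/\sigma$, the posterior of $\vartheta$ given $y$ equals its posterior given $\omega$. For a rule $\Gamma(u\mid\omega)$ with values in $[0,1]$, define the risk
$$\mathcal R(\vartheta,\Gamma)=\mathbb E_\vartheta\int_0^1\big(\Gamma(u\mid\omega)-1\{|T|/k\le u\}\big)^2du.$$
For a prior $\xi$, the Bayes rule $\Gamma_\xi$ is the posterior distribution function of $X_k$. Call its Bayes risk $\mathcal R(\xi)$. The rule $1\{\hat\rho\le u\}$ has risk $\mathbb E_\vartheta\big|\hat\rho-|T|/k\big|$, so part (i) shows that $r_n=\sup_\xi\mathcal R(\xi)\to0$.

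Each risk function is continuous in $\vartheta$. Hence $\mathcal R(\xi)$ is weakly upper semicontinuous and attains its supremum at some $\xi^*$. Fix $\vartheta$, and let $\xi_s$ mix $\xi^*$ with a point mass of weight $s$ at $\vartheta$. Then
$$r_n\ge\mathcal R(\xi_s)\ge(1-s)r_n+s\,\mathcal R(\vartheta,\Gamma_{\xi_s}).$$
The densities of $\omega$ are positive and finite, so $\Gamma_{\xi_s}\to\Gamma_{\xi^*}$ pointwise as $s\downarrow0$. Therefore $\mathcal R(\vartheta,\Gamma_{\xi^*})\le r_n$ for every $\vartheta$.

If the posterior gives mass $q$ to $\big|X_k-|T|/k\big|>\varepsilon$, the integral in the risk is at least $\varepsilon q^2/4$. Thus $\mathbb E_\vartheta q^2\le4r_n/\varepsilon$ uniformly in $\vartheta$. $\square$

*Proof of Theorem 2.* We follow the testing approach of Schwartz (1965). Apply Lemma 4 with $\delta_-=\delta_+=\delta$ and tolerance $\varepsilon/2$, and call its exponent $c_1$. Let
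$$D_0=A\cap\{|\hat\rho-t/k|\le\varepsilon/2\}.$$
By the proof of Theorem 1(i), $D_0$ holds w.o.p. under $P_{t,\delta}$. By Lemma 4, $Q_{S,g}(D_0)\le e^{-c_1n}$ for all $g$ and all $S$ with $\big||S|-t\big|>\varepsilon k$.

Let $\bar Q$ be the prior predictive law of $\omega$, and put $q(\omega)=\Pr[\,|X_k-t/k|>\varepsilon\mid\omega\,]$. Bayes' formula gives $\int_{D_0}q\,d\bar Q\le e^{-c_1n}$. Hence the event $D=D_0\cap\{q>e^{-c_1n/2}\}$ has $\bar Q(D)\le e^{-c_1n/2}$.

For a lower bound, retain in $\bar Q$ only the models in $\mathfrak M_t$ and the values of $g$ in (2). Lemma 5 and Jensen's inequality give
$$\bar Q(D)\ge e^{-4\eta n-o(n)}P_{t,\delta}(D)^2.$$
With $\eta=c_1/16$ we obtain $P_{t,\delta}(D)^2\le e^{-c_1n/4+o(n)}$, uniformly in the design. $\square$

### 4.4 Proof of Theorem 3

(i) We check (2). Here $\pi^{HU}(\mathfrak M_t)=1/(k+1)$. The hyper-$g/n$ prior gives the event $\delta<gt/n<\delta+\eta$ mass at least $\eta(1+\delta+\eta)^{-3/2}/(2t)$. For the intrinsic prior, the same event is
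$$\frac{t}{(t+2)(\delta+\eta)}<\sin^2\varphi<\frac{t}{(t+2)\delta}.$$
If $\delta\ge1$, this interval lies in $(0,1)$ and its length is bounded below. The density of $\sin^2\varphi$ is at least $2/\pi$, so (2) holds and Theorem 2 applies.

(ii) We compute the exponential rate of $\Pr(\mathfrak M_j\mid y)$ and show that it is not maximized at the true proportion.

*Step 1: the rate.* Let $\phi_b$ be the $N(0,b)$ density. Put $Y_i=x_i'y/|x_i|$ and $\mathrm{RSS}=|(I-H)y|^2$. Represent $\mu$ as a standard normal vector of $L_T$ rescaled to length $\sqrt{n\delta}$. By the law of large numbers, the empirical distribution of the $Y_i$ converges in probability, together with its second moment, to the law of a variable $Y$ with density
$$(1-\rho)\phi_1+\rho\phi_{b_0},\qquad b_0=1+\frac{\delta}{\kappa\rho}.$$
Also $\mathrm{RSS}/n\to1-\kappa$. By passing to subsequences, we may argue for a fixed data sequence with these limits.

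Write $a=\sigma^2$ and $b=a(1+g)$. Then $\Pr(\mathfrak M_j\mid y)$ is proportional to
$$Z_j=\binom kj^{-1}\sum_{|S|=j}\iint a^{-(N-k)/2}e^{-\mathrm{RSS}/(2a)}\prod_{i\notin S}\phi_a(Y_i)\prod_{i\in S}\phi_b(Y_i)\,\frac{da}a\,\nu_j(dg).$$
We claim that, whenever $j/k\to x\in(0,1)$,
$$\frac1n\log Z_j\to\Lambda(x):=\max_{a,g>0}\{f(x,a,g)-J(x,g)\},\tag{6}$$
where
$$f(x,a,g)=\kappa\Big[\min_\lambda\big\{\mathbb E\log(\phi_a(Y)+e^\lambda\phi_b(Y))-\lambda x\big\}-h(x)\Big]-\frac{1-\kappa}2\Big(\log a+\frac1a\Big).$$
For $B^{Mix}$, $J=1/(2g)$. For $B^{IP}$, $J=0$ when $\kappa xg\ge1$ and $J=\infty$ otherwise.

First, a fixed compact rectangle in $(0,\infty)^2$ carries at least half of each integral in $Z_j$. Given $(S,g)$, the integrand in $a$ is proportional to $a^{-N/2-1}e^{-s/(2a)}$ with $\mathrm{RSS}\le s\le|y|^2$. It therefore concentrates on a fixed compact interval. Integrating out $a$ leaves a multiple of the integrand of (1). Since $\mathscr B_S\ge\mathrm{RSS}/|y|^2$, that integrand lies between $(1+g)^{-j/2}$ and $C^n(1+g)^{-j/2}$. Both priors give mass at least $e^{-Cn}$ to a suitable fixed compact interval, so sufficiently large $g$ are negligible. So are sufficiently small $g$: the intrinsic prior gives no mass to $g<1$, and the Zellner–Siow prior gives mass at most $e^{-n/(2g_1)}$ to $g<g_1$.

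Next, for any $\lambda$,
$$\sum_{|S|=j}\prod_{i\notin S}\phi_a(Y_i)\prod_{i\in S}\phi_b(Y_i)=P(V=j)\,e^{-\lambda j}\prod_{i=1}^k\big(\phi_a(Y_i)+e^\lambda\phi_b(Y_i)\big),$$
where $V$ is a sum of independent Bernoulli variables with odds $e^\lambda\phi_b(Y_i)/\phi_a(Y_i)$. Choose $\lambda$ to minimize the factor multiplying $P(V=j)$. Then $\mathbb EV=j$. An integer mean of such a sum is also its mode (Darroch, 1964), so $1/(k+1)\le P(V=j)\le1$.

The function $\log(\phi_a+e^\lambda\phi_b)$ and its parameter derivatives have at most quadratic growth. Its empirical average therefore converges uniformly on compact sets of $(\lambda,a,g)$. The limiting objective is strictly convex and coercive in $\lambda$, so the minima also converge uniformly. Laplace's principle gives (6) with the maximum taken over the rectangle. Enlarging the rectangle does not change the limit, so this maximum is global.

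Since (6) holds for every sequence $j/k\to x$, the function $\Lambda$ is continuous and the convergence is locally uniform. It now suffices to show that $\rho$ does not maximize $\Lambda$ on $(0,1)$ when $\rho$ is small.

*Step 2: conditions for a maximum.* Suppose that $(\rho,a,g)$ maximizes $f-J$, and let $\lambda$ be the minimizer in the definition of $f$. Define
$$w=\frac{e^\lambda\phi_b}{\phi_a+e^\lambda\phi_b},\qquad m=\frac{\mathbb E[w(Y)Y^2]}{\rho b},\qquad\theta=\lambda-\log\frac\rho{1-\rho}.$$
The function $f$ is smooth by the implicit function theorem. Stationarity in $\lambda$ and in $a$ gives
$$\mathbb E\,w(Y)=\rho,\qquad a(1-\kappa\rho m)=1-\kappa+\kappa\,\mathbb E[(1-w(Y))Y^2].\tag{7}$$
The other derivatives are $\partial_xf=-\kappa\theta$ and $\partial_gf=\kappa\rho(m-1)/\{2(1+g)\}$. For $B^{Mix}$ we obtain
$$\theta=0,\qquad1-m=\frac{1+g}{\kappa\rho g^2}.\tag{8}$$
For $B^{IP}$, we can always increase $g$, and we can move in both directions along the curve where $xg$ is constant. Hence
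$$m\le1,\qquad m=1\ \text{ if }\ \kappa\rho g>1,\qquad\theta=\frac{(1-m)g}{2(1+g)}.\tag{9}$$
In both cases $0<m\le1$, $0\le\theta\le1/2$ and $\kappa\rho g\ge1$.

*Step 3: small proportions.* Suppose that these conditions hold along a sequence $\rho\to0$, with $\kappa$ and $\delta$ fixed. Put $l=\log(1/\rho)$.

Since $\mathbb EY^2=1+\delta/\kappa$, equation (7) keeps $a$ between positive constants. If $m\ge1/2$, then $\rho b\le2\mathbb EY^2$. If $m<1/2$, then (8) or (9) gives $\kappa\rho g\le4$. Thus $g$, $b$ and $b_0$ are all of exact order $1/\rho$, and
$$\frac{w(u)}{1-w(u)}\asymp\rho^{3/2}\exp\Big\{\frac{u^2}2\Big(\frac1a-\frac1b\Big)\Big\}.$$
For small $\rho$ it follows that
$$w\le\tfrac12\ \text{ on }[-1,1],\qquad1-w(u)\le\min\{1,\,C\rho^{-3/2}e^{-cu^2}\}.\tag{10}$$

By (10), $\rho\int(1-w)u^2\phi_{b_0}\,du=O(\rho^{3/2}l^{3/2})$. By (7), $\int w\phi_1\,du\le2\rho$, and splitting the integral at $u^2=4l$ gives $\int wu^2\phi_1\,du=O(\rho l)$. Therefore $\mathbb E[(1-w(Y))Y^2]=1+O(\rho l)$. Consequently,
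$$a=1+O(\rho l),\qquad m=\frac{\delta}{\kappa\rho g}+o(1)=\frac{b_0}{b}+o(1).\tag{11}$$

For $B^{Mix}$, (8) and (11) give $m\to\delta/(1+\delta)$, while $\theta=0$. For $B^{IP}$ with $\delta<1$, (11) gives $m\le\delta+o(1)<1$. Then (9) forces $\kappa\rho g=1$, so that $m\to\delta$ and $\theta\to(1-\delta)/2$. Since $\delta e^{1-\delta}<1$ for $\delta<1$, in both cases
$$\lim e^\theta\sqrt m<1.\tag{12}$$

Finally, the first equation in (7) says that $(1-\rho)\int w\phi_1\,du=\rho\int(1-w)\phi_{b_0}\,du$. Substituting $(1-\rho)w=\rho e^\theta(1-w)\phi_b/\phi_a$ gives
$$e^\theta\sqrt{\frac{ab_0}b}\int(1-w)\,e^{u^2(1/a-1-1/b)/2}\,du=\int(1-w)\,e^{-u^2/(2b_0)}\,du.$$
Both exponents are $O(\rho l)u^2$, so they tend to zero uniformly on $u^2\le C_1l$. By (10), the remaining region contributes $o(1)$ if $C_1$ is large, while $\int(1-w)\,du\ge1$. The ratio of the two integrals therefore tends to one. With (11), this gives $e^\theta\sqrt m\to1$, contradicting (12). $\square$

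## 5 Concluding remarks

When $k/n\to\kappa\in(0,1)$ and $\delta>0$ is fixed, no design of full rank can conceal the proportion of active regressors, provided that the direction of the mean is uniform within the true model. Whether a fully Bayes procedure recovers that proportion depends on its prior for $g$. Table 1 collects the conclusions.

| Bayes factor | $0<\delta<1$ | $\delta\ge1$ |
|---|---|---|
| $B^{Mix}$ | Fails | Fails |
| $B^{IP}$ | Fails | Holds |
| $B^{Hg}$ | Holds | Holds |

**Table 1** Star consistency under $P_{t,\delta}$ with the prior $\pi^{HU}$. "Holds" refers to all designs and all dimensions. "Fails" is proved for orthogonal designs and all sufficiently small positive proportions.

The preference of MGC for the intrinsic priors over the Zellner–Siow mixture thus carries over from pairwise comparisons to the entire class of models, in the sense of Table 1. Condition (2) explains why. The data call for a bounded value $g\approx n\delta/t$. The Zellner–Siow prior gives every bounded interval exponentially small mass. The intrinsic prior gives adequate mass to values above $n/(t+2)$ and none below, which produces the threshold $\delta=1$.

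Theorem 2 is not confined to $\pi^{HU}$. With the same mixing distributions, it covers beta-binomial priors with fixed parameters and the harmonic prior discussed by Berger et al. (2026), since these give each dimension at least polynomially small mass.

The constants in our bounds are very conservative, and the statistic $\hat\rho$ is intended for the proofs rather than for computation. We have not determined how fast the tolerance $\varepsilon$ may decrease with $n$, nor treated $k/n\to1$ or $k>n$.
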